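# NONCONSTRUCTIVE IDENTIFICATION IN NONPARAMETRIC INSTRUMENTAL VARIABLES QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a function that is identified by an instrumental quantile restriction can always be recovered. We construct a compact family of positive, infinitely differentiable densities in which every solution of the quantile equation is bounded and continuous, satisfies the rank condition, and leaves an error that is independent of the instrument. No estimator is consistent at all identified members of this family. Even if the density is known exactly, no Borel measurable criterion decides whether it is identified, and no Borel measurable formula gives the sign of the identified average slope. Two further theorems locate the boundary of this phenomenon. First, a uniformly bounded, closed, convex parameter set admits an estimator that is consistent whenever identification holds if and only if the set is compact. Second, consider conditional moment models with a bounded structural function, a smooth density with Gaussian tail bounds, and a monotone residual function that changes sign and grows at most exponentially. Identification guarantees consistent estimation in such a model if and only if the residual function is affine or exponential. The negative results are worst-case statements, and they depend on the absence of a smoothness restriction on the structural function.

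JEL Codes: C13, C14, C26

Key words: Statistical inverse, instrumental variable, quantile regression, constructive identification, consistency, compactness, Young measure

## 1. Introduction

Instrumental quantile restrictions are a standard tool for measuring heterogeneous effects of an endogenous variable. This paper asks whether a function that such a restriction identifies can always be recovered. The model is

(1.1) $\quad Y=g(X)+U$

(1.2) $\quad P(U\le 0\mid W=w)=q.$

Here $X$ is a possibly endogenous scalar regressor, $W$ is a scalar instrument, $U$ is unobserved, and $q\in(0,1)$ is known. The function $g$ is unknown, and we observe $n$ independent draws of $(Y,X,W)$. We show that identification of $g$ does not guarantee a consistent estimator, or even a Borel measurable formula for $g$, however smooth the density of the data may be. We then characterize the bounded, closed, convex parameter sets and the monotone moment conditions for which identification does guarantee a consistent estimator.

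Chernozhukov and Hansen (2005) give sufficient conditions for identification in (1.1)-(1.2), and Chernozhukov and Hansen (2013) point out that the nonlinear completeness condition involved is not primitive. Chen, Chernozhukov, Lee, and Newey (2014) obtain local identification from a rank condition and a restriction on the neighborhood. Loh (2019) obtains global identification from a completeness condition for $(X,U)$. These conditions are sufficient rather than necessary.

Most consistency results assume more than identification. Chernozhukov, Imbens, and Newey (2007), like Newey and Powell (2003), take the parameter set to be compact. Gagliardini and Scaillet (2012) assume that $g$ lies in a Sobolev space. Chen and Pouzo (2012) allow noncompact parameter sets under further conditions, such as a penalty with compact sublevel sets or a weakly lower semicontinuous criterion. Dunker, Florens, Hohage, Johannes, and Mammen (2014) restrict the nonlinearity of the model. Theorem 1 of Horowitz and Lee (2007) goes furthest. It asserts that a Tikhonov estimator is consistent whenever $g$ is identified, $g$ lies in an $L_2$ ball, and the density of the data is smooth.¹

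The mean regression model

(1.3) $\quad Y=g(X)+U,\qquad E(U\mid W=w)=0$

makes that assertion natural. See Hall and Horowitz (2005) and Darolles, Fan, Florens, and Renault (2011). In (1.3), identification is equivalent to injectivity of a linear operator, $g$ is the limit of regularized inverses, and a smooth density can be estimated accurately enough to pass to the limit. Thus (1.3) has a criterion for identification, a formula for $g$, and a consistent estimator. None of them requires $g$ to be smooth.

We show that all three are lost in (1.1)-(1.2). In particular, the consistency theorem just quoted is false as stated, and no other estimator can make it true.

The reason is that a rapidly oscillating function affects (1.2) almost as a randomized function would, that is, a rule that draws the value at $x$ from a probability distribution. A randomized solution is not a function, so it does not violate identification. However, an arbitrarily small and smooth change in the density can turn a randomized solution into an ordinary one, and conversely. This is harmless in (1.3), where the mean of a randomized solution is itself a solution. In (1.1)-(1.2), it allows any Borel property of an infinite binary sequence to be encoded as the sign of an identified effect.

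It has long been known that identification and estimability differ in abstract models (Le Cam and Schwartz 1960; Gabrielsen 1978). Lewbel (2019) and Maclaren and Nicholson (2019) survey the distinction. The familiar difficulties of instrumental variables models, including ill-posedness and the untestability result of Canay, Santos, and Shaikh (2013), concern discontinuity or lack of uniformity. They are compatible with consistency at each fixed distribution, which is what fails here.

Several of our tools are borrowed. Randomized functions are Young measures (Valadier 1990). Topological obstructions to consistent estimation and testing appear in Le Cam and Schwartz (1960) and Dembo and Peres (1994). Loh (2019) also linearizes the model by passing to functions of two variables. Proving that a problem has no explicit solution by showing that it is not Borel is an established method in descriptive set theory (Kechris 1995; Foreman, Rudolph, and Weiss 2011). Our contribution is to show that smooth instrumental variables models contain problems of this complexity, and to determine when the resulting failure of consistency occurs.

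Section 2 describes a family of densities and the corresponding solutions. Section 3 gives the consequences for estimation and identification and shows that compactness is necessary. Section 4 treats other moment conditions, and Section 5 concludes. All proofs are in Section 6.

## 2. The Densities

This section describes a family of densities whose solutions can be prescribed at will within a large collection of functions. Let $(X,W)$ take values in $[0,1]^2$. Let $f$ denote the density of $(Y,X,W)$ and $f_W$ that of $W$. We call a measurable function $\varphi:[0,1]\to\mathbb R$ a *solution* if

(2.1) $\quad\displaystyle(\mathcal T\varphi)(w)\equiv\int_0^1\!\int_{-\infty}^{\varphi(x)}f(y,x,w)\,dy\,dx=qf_W(w)$

for almost every $w$. Functions that agree almost everywhere are regarded as equal. We call $f$ *identified* if it has exactly one solution among all measurable functions. The *rank condition* holds at a solution $g$ if the derivative

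$$(T_gh)(w)=\int_0^1f[g(x),x,w]\,h(x)\,dx$$

is one-to-one on $L_2[0,1]$. Let $\|\cdot\|$ denote the $L_2$ norm. The *average slope* of $g$ is the slope of its best linear approximation,

$$\beta(g)=12\int_0^1(x-1/2)\,g(x)\,dx .$$

Let $\mathcal F$ be the set of strictly positive, bounded densities on $\mathbb R\times[0,1]^2$ that have bounded derivatives of all orders. Convergence in $\mathcal F$ means uniform convergence of the density and of each derivative. By Scheffé's theorem, it implies convergence in total variation.

Our candidate solutions are indexed by binary sequences. Let $\mathbb S=\{0,1\}^{\mathbb N}$ have the product topology, and let $\mathbb S_\infty$ consist of the sequences with infinitely many ones. Let $\mathbb T$ be the set of finite binary words, including the empty word $\emptyset$, and let $|t|$ be the length of $t$. For $\sigma\in\mathbb S$, put $\theta_t(\sigma)=1$ if $\sigma$ begins with $t$ and $\theta_t(\sigma)=0$ otherwise. Let $\ell_k(\sigma)$ be the position of the $k$'th one in $\sigma$, with $\ell_k(\sigma)=\infty$ if there is none. Arrange the functions $\theta_t$ $(t\in\mathbb T)$ and $\ell_k$ $(k\ge1)$ in a single sequence $N_1,N_2,\ldots$, starting with $N_1(\sigma)=\sigma_1$ and $N_2=\theta_\emptyset\equiv1$.

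For any function $z$ on $[0,1]$, define its $j$'th *block* by

$$z_{[j]}(u)=z[2^{-j}(1+u)],\qquad 0\le u\le1,\quad j\ge1 .$$

Let $s(u)=\sin(4\pi u)$. Put $\varepsilon_1=-\varepsilon/2$ and $\varepsilon_j=2^{-j}\varepsilon$ for $j\ge2$, where $\varepsilon=1$ except in Section 6.4. For $\sigma\in\mathbb S_\infty$, define $g_\sigma$ by $g_\sigma(0)=0$ and

(2.2) $\quad(g_\sigma)_{[j]}(u)=\varepsilon_j\,s[N_j(\sigma)u].$

Each $g_\sigma$ is continuous and bounded by $\varepsilon/2$. Different sequences give functions whose difference is not constant. Since $\int_0^1u\,s(Nu)\,du=-1/(4\pi N)$ for $N\ge1$,

$$\beta(g_\sigma)=\frac{3\varepsilon}{\pi}\Big[\frac{\sigma_1}{8}-\sum_{j\ge2:\,N_j(\sigma)\ge1}\frac{8^{-j}}{N_j(\sigma)}\Big].$$

The sum lies between $1/64$ and $1/56$. Therefore,

(2.3) $\quad|\beta(g_\sigma)|\ge3\varepsilon/(64\pi)$, and $\beta(g_\sigma)>0$ if and only if $\sigma_1=1$.

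For $D\subset\mathbb T$, let $\Sigma(D)$ be the set of sequences in $\mathbb S_\infty$ that begin with no word of $D$. Give the collection $\{0,1\}^{\mathbb T}$ of all sets $D$ the product topology. Finally, let $p$ and $F_0$ be the density and distribution function of Student's $t$ with three degrees of freedom. Let $c_q(\sigma)$ be the unique number $c$ with $\int_0^1F_0[g_\sigma(x)+c]\,dx=q$.

**Theorem 1**: There is a continuous map $D\mapsto f_D$ from $\{0,1\}^{\mathbb T}$ into $\mathcal F$ such that, for every $D$ and every $q\in(0,1)$:

(a) The solutions of (2.1) under $f_D$ are exactly the functions $g_\sigma+c_q(\sigma)$ with $\sigma\in\Sigma(D)$.

(b) For each solution $g$, the error $Y-g(X)$ is independent of $W$.

(c) The rank condition holds at each solution.

Let $\mathcal F_0=\{f_D:D\subset\mathbb T\}$. This is a compact subset of $\mathcal F$, so each derivative is bounded uniformly over $\mathcal F_0$. In this family $W$ is related to $X$ only conditionally on the error. Section 4 gives a second family, for a single quantile, in which $W$ is complete for $X$.

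## 3. Theoretical Properties

This section shows that identification guarantees neither a consistent estimator nor a Borel formula. It then characterizes the bounded, closed, convex parameter sets for which it does guarantee a consistent estimator. An *estimator* is any sequence $\tilde g_n$ of measurable, possibly randomized, functions of the sample with values in $L_2[0,1]$. It is *consistent at $f$* if $\|\tilde g_n-g\|\to0$ in probability under $f$.

### 3.1 Consistency

**Theorem 2**: There is a compact set $\mathcal H\subset\mathcal F_0$ whose members are all identified, for every $q$, and that has the following properties.

(a) For any sequence of tests of the sign of $\beta(g)$, there is an $f\in\mathcal H$ at which the limit superior of the error probability is at least $1/2$.

(b) For any $q$ and any estimator, there is an $f\in\mathcal H$ such that

$$\limsup_{n\to\infty}P_f\big(\|\tilde g_n-g\|>1/250\big)\ge1/2 .$$

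The density in Theorem 2 does not vary with $n$. The estimator may use knowledge of $\mathcal H$, the independence of $U$ and $W$, and all quantiles at once.

The members of $\mathcal H$ satisfy assumptions 1 and 2 of Horowitz and Lee (2007) with any order of smoothness.² Hence Theorem 2 contradicts their Theorem 1. Their proof follows Bissantz, Hohage, and Munk (2004) and needs $\mathcal T$ to be weakly closed, which smoothness of $f$ does not ensure. For example, let $D$ be empty and let $\sigma^i\in\mathbb S_\infty$ converge to a sequence with finitely many ones. Then the solutions $g_{\sigma^i}+c_q(\sigma^i)$ converge weakly to a function that is not a solution. Their rate theorem makes further assumptions and is not contradicted by Theorem 2.

### 3.2 Criteria and Formulas

The difficulty remains when $f$ is known exactly. Consider any condition on $f$ that can be written using countably many integrals, derivatives, limits, and inequalities. It defines a Borel subset of $\mathcal F$. Likewise, any formula built from such operations is a Borel function of $f$, however many limits are iterated. Borel measurability is therefore a weak requirement to place on a constructive identification argument.

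**Theorem 3**: Fix $q\in(0,1)$.

(a) There is no Borel set $\mathcal I\subset\mathcal F$ such that, among the members of $\mathcal F_0$ that have at least one solution, $f$ is identified if and only if $f\in\mathcal I$.

(b) There is no Borel function $\Phi:\mathcal F\to\mathbb R$ such that $\Phi(f)$ has the sign of $\beta(g)$ at every identified $f\in\mathcal F_0$.

By part (a), every Borel sufficient condition for identification omits some identified densities. This is so even after correct specification, independence, and the rank condition have been granted. A necessary and sufficient condition can, of course, be obtained by quantifying over all functions, as the definition of identification does. Part (a) says that this quantifier cannot be replaced by countably many operations. Part (b) says that no Borel formula works throughout $\mathcal F_0$ even when identification is granted as well.

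### 3.3 Compactness

Theorems 2 and 3 use a special family. The next theorem shows that inconsistency occurs near every correctly specified density in a smooth class, whenever a bounded, closed, convex parameter set fails to be compact.

Let $\mathcal B=\{\varphi\in L_2[0,1]:|\varphi|\le1\}$. Let $\mathcal F_1$ be the set of strictly positive, infinitely differentiable densities on $[-2,2]\times[0,1]^2$, with uniform convergence of each derivative.

**Theorem 4**: Fix $q\in(0,1)$. Let $\mathcal G\subset\mathcal B$ be nonempty, convex, and closed in $L_2[0,1]$.

(a) If $\mathcal G$ is compact, there is an estimator that is consistent at every density for which (2.1) has exactly one solution in $\mathcal G$.

(b) Suppose $\mathcal G$ is not compact. Let $\tilde g_n$ be any estimator, and let $f_0\in\mathcal F_1$ have a solution in $\mathcal G$. Then every neighborhood of $f_0$ in $\mathcal F_1$ contains an identified density whose solution belongs to $\mathcal G$ and at which $\tilde g_n$ is not consistent.

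A density $f_0$ as in (b) always exists. Take $Y$, $X$, and $W$ independent, with $X$ and $W$ uniform and the density of $Y$ proportional to $e^{\lambda y}$ for a suitable $\lambda$. Thus, for these parameter sets, compactness is necessary and sufficient for identification to guarantee consistency. It cannot be replaced by any open restriction on the density.

## 4. Other Moment Conditions

This section extends Theorems 2 and 3 to the model

(4.1) $\quad E\{\rho[Y-g(X)]\mid W\}=0,\qquad g\in\mathcal B,$

where $\rho$ is a known residual function.

**Assumption 1**: The function $\rho$ is nondecreasing, takes both negative and positive values, and satisfies $|\rho(u)|\le Ce^{C|u|}$ for some $C<\infty$.

Let $\mathcal F_2$ consist of the $f\in\mathcal F$ that satisfy $f+|\partial f/\partial x|\le Ce^{-y^2/C}$ for some finite $C$, which may depend on $f$. In this section, $f$ is called identified if (4.1) has exactly one solution in $\mathcal B$.

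**Theorem 5**: Let assumption 1 hold. The following statements are equivalent.

(i) $\rho(u)=A+Bu$ or $\rho(u)=A+Be^{cu}$ for some constants $A$, $B$, and $c$.

(ii) Some estimator is consistent at every identified $f\in\mathcal F_2$.

(iii) The identified densities form a Borel subset of $\mathcal F_2$.

(iv) Some Borel function on $\mathcal F_2$ equals $\beta(g)$ at every identified $f$.

If (i) fails, then (ii)-(iv) already fail on a compact subset of $\mathcal F_2$ with three further properties: every solution is continuous, the derivative of the moment equation is one-to-one at every solution, and $E[h(X)\mid W]=0$ implies $h=0$ for $h\in L_2[0,1]$.

The exponential case is a mean regression for $e^{cY}$ with a multiplicative error. Quantiles, expectiles other than the mean, and Huber's residual function all lie on the negative side of Theorem 5.

## 5. Conclusions

This paper has shown that identification in instrumental quantile regression can be nonconstructive, even when the density is infinitely differentiable and the rank condition holds. Within the classes considered, identification guarantees consistency only if the parameter set is compact or the moment condition is, after a transformation, linear.

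These are worst-case results. They do not affect estimators that assume a Hölder or Sobolev condition on $g$, because such a condition confines $g$ to a countable union of compact sets. They show that such assumptions cannot simply be dropped in favor of smoothness of the density. Open questions include the characterization of nonconvex parameter sets and whether Theorem 3 extends to every noncompact set covered by Theorem 4.

## 6. Mathematical Appendix: Proofs of Theorems

### 6.1 Proof of Theorem 1

We first describe transformations of the functions $g_\sigma$ by countably many linear equations with smooth weights.

Choose an infinitely differentiable $\chi$ with compact support in $(0,1)$ such that $\chi(u)+\chi(u+1/2)=2$ on $[0,1/2]$. Then $\int_0^1\chi v=\int_0^1v$ whenever $v$ has period $1/2$. For complex $z\in L_1[0,1]$ and $l\in\mathbb Z$, put

$$\Lambda_{jl}(z)=\int_0^1\chi(u)e^{-4\pi\mathrm ilu}z_{[j]}(u)\,du .$$

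If $z_{[j]}$ has period $1/2$, these numbers are its Fourier coefficients. Let $\phi_0$ be infinitely differentiable on $\mathbb R$, positive on $(0,1/2)$, and zero elsewhere. Put $\phi_m(u)=u^m\phi_0(u)$.

Let $\gamma$ be a continuous complex function on $[-\varepsilon,\varepsilon]$, and put $\bar\gamma_j=\int_0^1\gamma[\varepsilon_js(u)]\,du$. For every $\sigma\in\mathbb S$, define $\Gamma_\sigma$ by

$$(\Gamma_\sigma)_{[j]}(u)=\begin{cases}\gamma\{\varepsilon_js[N_j(\sigma)u]\}&\text{if }N_j(\sigma)<\infty\\ \bar\gamma_j&\text{if }N_j(\sigma)=\infty.\end{cases}$$

Thus $\Gamma_\sigma=\gamma\circ g_\sigma$ if $\sigma\in\mathbb S_\infty$.

For $1\le N<\infty$, the Fourier coefficients of $\gamma[\varepsilon_js(Nu)]$ vanish except at multiples of $N$. Hence $\Lambda_{jl}(\Gamma_\sigma)=\bar\gamma_j1\{l=0\}$ whenever $N_j(\sigma)>|l|$. It follows that $\Lambda_{jl}(\Gamma_\sigma)$ depends on $\sigma$ only through $\min[N_j(\sigma),|l|+1]$. This minimum is determined by the first $d(j,l)$ terms of $\sigma$, for some finite $d(j,l)$ that does not depend on $\gamma$. We take $d(j,l)=|t|$ if $N_j=\theta_t$. For $|t|=d(j,l)$, let $C_{jl}(t)$ be the value of $\Lambda_{jl}(\Gamma_\sigma)$ when $\sigma$ begins with $t$.

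Consider the following equations for $z\in L_1[0,1]$ and a complex array $\vartheta=(\vartheta_t:t\in\mathbb T)$:

(6.1) $\quad\displaystyle\int_0^{1/2}\phi_m(u)\,[z_{[j]}(u)-z_{[j]}(u+1/2)]\,du=0\qquad(j\ge1,\ m\ge0),$

(6.2) $\quad\displaystyle\Lambda_{jl}(z)=\sum_{|t|=d(j,l)}C_{jl}(t)\,\vartheta_t\qquad(j\ge1,\ l\in\mathbb Z),$

(6.3) $\quad\vartheta_t=\vartheta_{t0}+\vartheta_{t1}\qquad(t\in\mathbb T),$

(6.4) $\quad\vartheta_t=0\qquad(t\in D).$

**Lemma 6.1**: (a) For every $\sigma\in\mathbb S$, the pair $z=\Gamma_\sigma$, $\vartheta_t=\theta_t(\sigma)$ satisfies (6.1)-(6.3).

(b) For given $\vartheta$, at most one $z$ satisfies (6.1)-(6.2).

(c) If $(z,\vartheta)$ satisfies (6.1)-(6.3) and $N_j=\theta_t$, then almost everywhere

$$z_{[j]}(u)=(\vartheta_\emptyset-\vartheta_t)\gamma(0)+\vartheta_t\,\gamma[\varepsilon_js(u)].$$

*Proof*: Part (a) follows from the definitions. By the Weierstrass theorem, (6.1) holds if and only if each block of $z$ has period $1/2$. Then (6.2) specifies all Fourier coefficients of each block, which proves (b).

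In (c), $C_{jl}(t)$ is the $l$'th Fourier coefficient of $\gamma(\varepsilon_js)$. For every other word $t'$ of the same length, $C_{jl}(t')$ is that of the constant $\gamma(0)$. By (6.3), the $\vartheta_{t'}$ for these other words sum to $\vartheta_\emptyset-\vartheta_t$. So the two sides of (c) have the same Fourier coefficients. Q.E.D.

To eliminate $\vartheta$, let $j$ be the index with $N_j=\theta_t$ and put

(6.5) $\quad\displaystyle R_t(z)=\frac{\int_0^1\chi(u)s(u)z_{[j]}(u)\,du}{\int_0^1s(u)\gamma[\varepsilon_js(u)]\,du},$

provided that the denominator is not zero. Then $R_t(\Gamma_\sigma)=\theta_t(\sigma)$.

*Construction of $f_D$.* Take $\gamma(y)=e^{\mathrm i\tau y}$ with $1\le\tau\le2$. The denominator in (6.5) has imaginary part $\int s\sin(\tau\varepsilon_js)$, which is not zero because $|\tau\varepsilon_j|\le1$. Substitute $\vartheta_t=R_t(z)$ in (6.1)-(6.3) and in the equations $\vartheta_t=0$ $(t\in\mathbb T)$. Number the resulting equations $k=1,2,\ldots$. Equation $k$ has the form

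(6.6) $\quad\displaystyle\int_0^1L_k(\tau,x)z(x)\,dx=0,$

where $L_k$ is infinitely differentiable on $[1,2]\times[0,1]$. Let $\mathcal E(D)$ be the set of indices that correspond to (6.1)-(6.4). Whether $k\in\mathcal E(D)$ depends on at most one coordinate of $D$.

Let $\eta_1,\eta_2,\ldots$ be infinitely differentiable complex functions that have compact support in $(1,2)$ and are dense in complex $L_2[1,2]$. Define

$$K_{km}(y,x)=\operatorname{Re}\int_1^2\eta_m(\tau)L_k(\tau,x)e^{\mathrm i\tau y}\,d\tau .$$

Integration by parts shows that $K_{km}$ and its derivatives decrease faster than any power of $|y|$, uniformly in $x$. Assign distinct positive integers $r_{km}$ to the pairs $(k,m)$. Choose $c_{km}>0$ so small that all derivatives of $c_{km}K_{km}(y,x)\cos(r_{km}\pi w)$ of orders $0$ through $r_{km}$ are bounded in absolute value by $2^{-r_{km}-1}p(y)$. Define

$$f_D(y,x,w)=p(y)+\sum_{k\in\mathcal E(D)}\sum_{m\ge1}c_{km}\frac{\partial K_{km}(y,x)}{\partial y}\cos(r_{km}\pi w).$$

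Then $p/2\le f_D\le3p/2$ and $\int f_D\,dy=1$. The series and each of its derivatives converge uniformly in $(y,x,w,D)$. Therefore $f_D\in\mathcal F$, $f_W=1$, and $D\mapsto f_D$ is continuous.

For any measurable $\varphi$,

(6.7) $\quad\displaystyle(\mathcal T\varphi)(w)=\int_0^1F_0[\varphi(x)]\,dx+\sum_{k\in\mathcal E(D)}\sum_{m\ge1}c_{km}\cos(r_{km}\pi w)\operatorname{Re}\int_1^2\eta_m(\tau)G_k(\tau)\,d\tau,$

where $G_k(\tau)=\int_0^1L_k(\tau,x)e^{\mathrm i\tau\varphi(x)}dx$ is continuous. The cosines are orthogonal and the $\eta_m$ are dense. Hence $\varphi$ is a solution if and only if $\int F_0(\varphi)=q$ and, for every $\tau\in[1,2]$, the function $z=e^{\mathrm i\tau\varphi}$ and the array $\vartheta_t=R_t(z)$ satisfy (6.1)-(6.4).

*Proof of (a) and (b).* Let $\sigma\in\Sigma(D)$ and $\varphi=g_\sigma+c$, where $c$ is any constant. Then $z=e^{\mathrm i\tau c}\Gamma_\sigma$ satisfies (6.1)-(6.4) by lemma 6.1(a) and linearity. By (6.7),

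$$P[Y-g_\sigma(X)\le c\mid W=w]=\int_0^1F_0[g_\sigma(x)+c]\,dx .$$

So $Y-g_\sigma(X)$ is independent of $W$, and $g_\sigma+c$ is a solution exactly when $c=c_q(\sigma)$.

Conversely, let $\varphi$ be a solution and $z=e^{\mathrm i\tau\varphi}$, so that $|z|=1$. Lemma 6.1(c) with $t=\emptyset$ gives $|\vartheta_\emptyset|=1$. For general $t$, it gives $|(\vartheta_\emptyset-\vartheta_t)+\vartheta_t\zeta|=1$ for all $\zeta$ in an arc of the unit circle. Thus $\operatorname{Re}[\overline{(\vartheta_\emptyset-\vartheta_t)}\,\vartheta_t\zeta]$ is constant on the arc, which forces $(\vartheta_\emptyset-\vartheta_t)\vartheta_t=0$.

The ratio $\vartheta_t/\vartheta_\emptyset$ is therefore $0$ or $1$. It is continuous in $\tau$, so it does not depend on $\tau$. By (6.3), there is a single $\sigma\in\mathbb S$ with $\vartheta_t=\vartheta_\emptyset\theta_t(\sigma)$ for all $t$ and $\tau$. Lemma 6.1(a)-(b) now gives $z=\vartheta_\emptyset\Gamma_\sigma$.

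If $N_j(\sigma)=\infty$ for some $j$, then $|z_{[j]}|=|\bar\gamma_j|<1$, which is impossible. Hence $\sigma\in\mathbb S_\infty$, and (6.4) gives $\sigma\in\Sigma(D)$. Finally, $e^{\mathrm i\tau(\varphi-g_\sigma)}$ is almost everywhere constant for both $\tau=1$ and $\tau=\sqrt2$. So $\varphi-g_\sigma$ is almost everywhere constant.

*Proof of (c).* Let $g=g_\sigma+c_q(\sigma)$ be a solution, and suppose $T_gh=0$ for a real $h\in L_2[0,1]$. The argument that follows (6.7) shows that $\int p(g)h=0$ and that $z=he^{\mathrm ig_\sigma}$ satisfies (6.1)-(6.4) with $\tau=1$ and $\vartheta_t=R_t(z)$. By lemma 6.1(c) with $t=\emptyset$, the block $h_{[2]}$ equals the constant $\vartheta_\emptyset$, which is therefore real. Put $h'=h-\vartheta_\emptyset$. By linearity, $h'e^{\mathrm ig_\sigma}$ satisfies the same equations with an array $\vartheta'$ such that $\vartheta'_\emptyset=0$.

If $N_j=\theta_t$, lemma 6.1(c) shows that $h'_{[j]}$ equals $\vartheta'_t(e^{\mathrm i\varepsilon_js}-1)$ or $\vartheta'_t(1-e^{-\mathrm i\varepsilon_js})$, according as $\theta_t(\sigma)$ is $0$ or $1$. Unless $\vartheta'_t=0$, these functions trace a circular arc and cannot be real. So $\vartheta'=0$, and $h'=0$ by lemma 6.1(b). Thus $h$ is constant, and $\int p(g)h=0$ gives $h=0$. Q.E.D.

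### 6.2 Proofs of Theorems 2 and 3

Recording the gaps between successive ones is a homeomorphism of $\mathbb S_\infty$ onto $\mathbb N^{\mathbb N}$. With this identification, we use three classical results (Kechris 1995, Theorems 13.7, 14.2, and 22.4).

(D1) Every Borel subset of $\mathbb S$ is the image of a closed subset of $\mathbb S_\infty$ under a continuous one-to-one map.

(D2) There is a continuous map from $\mathbb S_\infty$ into $\mathbb S$ whose image is not Borel.

(D3) Each Borel set in a compact metric space belongs to a class $\boldsymbol\Sigma^0_\xi$ for some countable ordinal $\xi$. Each class is preserved by continuous preimages, and none contains all Borel subsets of $\mathbb S$.

**Lemma 6.2**: (a) If $C$ is closed in $\mathbb S\times\mathbb S_\infty$, there is a continuous map $\omega\mapsto D(\omega)$ on $\mathbb S$ such that $\Sigma[D(\omega)]=\{\sigma:(\omega,\sigma)\in C\}$.

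(b) If $A\subset\mathbb S$ is Borel, there is a continuous map $\omega\mapsto D(\omega)$ such that every $f_{D(\omega)}$ is identified for every $q$, and its solution has $\beta(g)>0$ if and only if $\omega\in A$.

*Proof*: For (a), put $t$ in $D(\omega)$ unless there is $(\omega',\sigma')\in C$ such that $\sigma'$ begins with $t$ and $\omega'$ agrees with $\omega$ in its first $|t|$ places. Membership of $t$ depends on finitely many terms of $\omega$, so the map is continuous. A sequence $\sigma\in\mathbb S_\infty$ lies in $\Sigma[D(\omega)]$ exactly when $(\omega,\sigma)$ is in the closure of $C$.

For (b), (D1) gives closed sets $C_0,C_1\subset\mathbb S_\infty$ and continuous bijections $\pi_1:C_1\to A$ and $\pi_0:C_0\to\mathbb S\setminus A$. Write $i\sigma$ for $\sigma$ preceded by the digit $i$. The set

$$C=\{(\pi_i(\sigma),i\sigma):\sigma\in C_i,\ i=0,1\}$$

is closed in $\mathbb S\times\mathbb S_\infty$. Its section at each $\omega$ is a single sequence, which begins with $1$ if and only if $\omega\in A$. Apply (a), Theorem 1(a), and (2.3), noting that $\beta$ is unchanged by adding a constant. Q.E.D.

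*Proof of Theorem 2*: Apply lemma 6.2(b) with $A=\mathbb S_\infty$, and let $\mathcal H=\{f_{D(\omega)}:\omega\in\mathbb S\}$. Let $P_n(\omega)$ be the probability that the $n$'th test declares the slope positive. It is continuous in $\omega$, because the distribution of the sample is continuous in total variation.

Suppose (a) is false. Then $P_n(\omega)>1/2$ for all large $n$ if $\omega\in\mathbb S_\infty$, and $P_n(\omega)<1/2$ for all large $n$ otherwise. Hence

$$\mathbb S_\infty=\bigcup_m\bigcap_{n\ge m}\{\omega:P_n(\omega)\ge1/2\}.$$

The complement of $\mathbb S_\infty$ is countable and dense, so each closed set in this union is nowhere dense. Then $\mathbb S$ is a countable union of nowhere dense sets, contrary to Baire's theorem. This proves (a).

For (b), apply (a) to the sign of $\beta(\tilde g_n)$. By (2.3), this sign is correct whenever $\|\tilde g_n-g\|\le1/250$, because then $|\beta(\tilde g_n)-\beta(g)|\le\sqrt{12}/250<3/(64\pi)$. Q.E.D.

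*Proof of Theorem 3*: Let $\pi$ be the map in (D2), and let $A$ be its image. Apply lemma 6.2(a) to

$$C=\{(\pi(\sigma),1\sigma):\sigma\in\mathbb S_\infty\}\cup\{(\omega,0111\ldots):\omega\in\mathbb S\}.$$

Every $f_{D(\omega)}$ has a solution, and it is identified if and only if $\omega\notin A$. A set $\mathcal I$ as in (a) would make $\mathbb S\setminus A$ the continuous preimage of a Borel set. This is a contradiction.

If $\Phi$ were as in (b), then $\{D:\Phi(f_D)>0\}$ would belong to some class $\boldsymbol\Sigma^0_\xi$. By lemma 6.2(b), every Borel subset of $\mathbb S$ would be a continuous preimage of this one set. This contradicts (D3). Q.E.D.

### 6.3 Proof of Theorem 4

*Part (a).* Define

$$Q(\varphi)=\sum_{j\ge0}2^{-j}\,\big|E\{[1(Y\le\varphi(X))-q]W^j\}\big| ,$$

and let $\hat Q$ be its sample analog. The function $Q$ vanishes exactly at solutions. It is continuous on $\mathcal G$ by dominated convergence, because $(Y,X)$ has a density.

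Let $\varphi_1,\varphi_2,\ldots$ be dense in $\mathcal G$, and let $\hat g$ minimize $\hat Q$ over the first $\lceil n^{1/4}\rceil$ of them. The maximum of $|\hat Q-Q|$ over these functions has expectation at most $2\lceil n^{1/4}\rceil n^{-1/2}$. Therefore $Q(\hat g)\to0$ in probability. By compactness, $Q$ is bounded away from zero on $\mathcal G$ outside any neighborhood of its unique zero. This proves (a).

*Part (b).* We construct a convergent sequence of densities. Each has a randomized solution that can be split in two, and one of the two can be converted into an ordinary solution that misleads the estimator.

Let $\Omega=[-2,2]\times[0,1]$. Let $\mathcal C$ be the space of infinitely differentiable functions on $\Omega\times[0,1]$, with a complete metric for uniform convergence of each derivative. For $f\in\mathcal C$, define $A_f:L_2(\Omega)\to L_2[0,1]$ by

$$(A_f\psi)(w)=\int_\Omega\psi(y,x)f(y,x,w)\,dy\,dx,$$

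and let $\mathcal N(f)$ be its null space. Put $\psi_\varphi(y,x)=1[y\le\varphi(x)]-q$. We regard a positive $f\in\mathcal C$ as a density by dividing it by its integral. Then $\varphi$ is a solution if and only if $\psi_\varphi\in\mathcal N(f)$.

**Lemma 6.3**: Let $\psi_1,\ldots,\psi_m\in\mathcal N(f)$ be linearly independent, with span $E$. Choose infinitely differentiable $\zeta_1,\ldots,\zeta_m$ on $\Omega$ with $\langle\zeta_k,\psi_l\rangle=1\{k=l\}$.

(a) Let $\psi_l^i\to\psi_l$ weakly for each $l$, and let $f^i\to f$ in $\mathcal C$. For large $i$, the matrix $G^i_{lk}=\langle\zeta_k,\psi^i_l\rangle$ is nonsingular, so the $\psi^i_l$ are linearly independent. There are functions

$$\tilde f^i=f^i-\sum_k\zeta_k(y,x)\,d_k^i(w)$$

such that $\tilde f^i\to f$ in $\mathcal C$ and $\psi^i_1,\ldots,\psi^i_m\in\mathcal N(\tilde f^i)$.

(b) Every neighborhood of $f$ contains a function $f'$ that is a polynomial in $w$ and has $\mathcal N(f')\supset E$. It also contains a function $f''$ with $\mathcal N(f'')=E$.

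*Proof*: The matrices $G^i$ converge to the identity. For each $r$, the functions $\partial^rf(\cdot,\cdot,w)/\partial w^r$, $w\in[0,1]$, form a compact subset of $L_2(\Omega)$. Hence $A_{f^i}\psi^i_l\to0$ uniformly, together with all derivatives. Part (a) follows on solving $\sum_kG^i_{lk}d^i_k=A_{f^i}\psi_l^i$.

To obtain $f'$, apply (a) with $\psi^i_l=\psi_l$ and polynomials $f^i\to f$. Let $d$ be the degree of $f'$ in $w$. The map $\zeta\mapsto\zeta-\sum_l\langle\zeta,\psi_l\rangle\zeta_l$ is a continuous projection onto $E^\perp$ that preserves smoothness. So $E^\perp$ has a dense sequence of infinitely differentiable functions $h_r$. Put

$$f''=f'+\sum_{r\ge1}c_r\,h_r(y,x)\,w^{d+r},$$

where the $c_r>0$ are small enough that the series converges in $\mathcal C$ and $f''$ stays in the neighborhood. Then $E\subset\mathcal N(f'')$. For any $\psi$, $A_{f''}\psi$ is a power series in $w$. If it vanishes, then $\psi$ is orthogonal to every $h_r$, so $\psi\in E$. Q.E.D.

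Let $\mathcal Y$ be the set of Young measures, that is, measurable families $\nu=(\nu_x:x\in[0,1])$ of probability measures on $[-1,1]$. Convergence in $\mathcal Y$ means convergence of $\iint\Psi(v,x)\,\nu_x(dv)\,dx$ for every bounded $\Psi$ that is continuous in $v$ and measurable in $x$. The space $\mathcal Y$ is compact and metrizable (Valadier 1990). We identify $\varphi\in\mathcal B$ with the family of point masses at $\varphi(x)$.

**Lemma 6.4**: If $\mathcal G$ is not compact, there are $v_i\in\mathcal G$, $\nu\in\mathcal Y$, and $\delta>0$ such that $v_i\to\nu$ and the following holds on a non-null set of $x$: the support of $\nu_x$ contains four points whose mutual distances are at least $\delta$.

*Proof*: Let $\bar{\mathcal G}$ be the closure of $\mathcal G$ in $\mathcal Y$. Take a sequence in $\mathcal G$ with no $L_2$-convergent subsequence, and let $\nu^1$ be a limit point in $\mathcal Y$. If $\nu^1$ were a function $\varphi$, then $\Psi=[v-\varphi(x)]^2$ would give an $L_2$-convergent subsequence. So $\nu^1_x$ is nondegenerate on a set of positive measure.

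For $\nu',\nu''\in\mathcal Y$ and $\lambda\in[0,1]$, form at each $x$ the law of $\lambda V'+(1-\lambda)V''$, where $V'\sim\nu'_x$ and $V''\sim\nu''_x$ are independent. This operation is continuous in each of $\nu'$ and $\nu''$ separately. It maps $\mathcal G\times\mathcal G$ into $\mathcal G$ by convexity, so it maps $\bar{\mathcal G}\times\bar{\mathcal G}$ into $\bar{\mathcal G}$.

Thus the law $\nu$ of the average of three independent draws from $\nu^1$ belongs to $\bar{\mathcal G}$. If $y\ne y'$ are in the support of $\nu^1_x$, then $y$, $(2y+y')/3$, $(y+2y')/3$, and $y'$ are in the support of $\nu_x$. The conclusion holds for all sufficiently small $\delta$. Q.E.D.

Fix these $v_i$, $\nu$, and $\delta$, and define $\varsigma>0$ by $\varsigma^2=\int_0^1\operatorname{Var}(\nu_x)\,dx$. The set

$$\mathcal K=\{(c,r):0\le r\le1,\ c\in(1-r)\mathcal G\}\subset L_2[0,1]\times\mathbb R$$

is closed, convex, and infinite-dimensional. Call $r$ the *spread* of $\kappa=(c,r)$. Let $\mu^\kappa_x$ be the law of $c(x)+rV$ with $V\sim\nu_x$, and put

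$$\psi_\kappa(y,x)=\mu_x^\kappa([y,\infty))-q .$$

In particular, $\psi_{(c,0)}=\psi_c$.

**Lemma 6.5**: (a) The map $\kappa\mapsto\psi_\kappa$ is uniformly continuous into $L_2(\Omega)$. If $\kappa\ne\kappa'$, then $\psi_\kappa$ and $\psi_{\kappa'}$ are linearly independent.

(b) For $\kappa=(c,r)\in\mathcal K$, the functions $b_i=c+rv_i$ belong to $\mathcal G$, and $\psi_{b_i}\to\psi_\kappa$ weakly. Also, $\lim_i\|b_i-\varphi\|\ge r\varsigma$ for every $\varphi\in\mathcal B$.

(c) If $r>0$, there are $\kappa^i=(c^i,r/i)\in\mathcal K$ such that $\|c^i-c\|\le2r$ and $\psi_{\kappa^i}\to\psi_\kappa$ weakly.

(d) Let $b\in\mathcal B$, and let $\alpha,\kappa\in\mathcal K$ have spreads $r,r'$ with $0<2r<\delta r'$. If $\varphi$ is measurable and $\psi_\varphi$ is in the span of $\psi_\alpha$, $\psi_\kappa$, and $\psi_b$, then $\varphi=b$. In particular, this conclusion holds if $r'>0$ and $\psi_\varphi$ is in the span of $\psi_\kappa$ and $\psi_b$.

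*Proof*: For (a), couple the two laws through the same $V$ to obtain

$$\|\psi_\kappa-\psi_{\kappa'}\|^2\le\int_\Omega|\psi_\kappa-\psi_{\kappa'}|\le\|c-c'\|+|r-r'| .$$

Both functions equal $1-q$ for $y<-1$, so they are dependent only if they are equal. In that case the variances and means of $\mu^\kappa_x$ and $\mu_x^{\kappa'}$ agree almost everywhere, which gives $\kappa=\kappa'$.

For (b), $b_i\in\mathcal G$ by convexity. Weak convergence follows from taking $\Psi(v,x)=\int_{-2}^{c(x)+rv}\zeta(y,x)\,dy$ for bounded $\zeta$. The inequality follows from taking $\Psi=[c(x)+rv-\varphi(x)]^2$. For (c), take $c^i=(1-r/i)b_i$ and use (a) and (b).

For (d), write $\psi_\varphi-\lambda\psi_b=\lambda_1\psi_\alpha+\lambda_2\psi_\kappa$. Choose an $x$ in the set of lemma 6.4 at which this identity holds for almost every $y$. Differentiating in $y$ on $(-2,2)$ shows that the signed measure $\lambda_1\mu_x^\alpha+\lambda_2\mu_x^\kappa$ has at most two support points.

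The measure $\mu^\kappa_x$ has four support points that are at least $\delta r'$ apart. The measure $\mu_x^\alpha$ is concentrated on a closed interval of length $2r$, which misses at least three of them. Hence $\lambda_2=0$. Then $\lambda_1=0$, because $\mu^\alpha_x$ has at least four support points. Thus $\psi_\varphi=\lambda\psi_b$, and $\lambda\neq0$ because $\psi_\varphi$ never vanishes. For almost every $x$, the two sides jump at the same value of $y$, so $\varphi=b$. Q.E.D.

The next lemma splits one solution into two.

**Lemma 6.6**: In the setting of lemma 6.3, let $\psi_1=\psi_\kappa$ with $\kappa\in\mathcal K$. There are $f'$ arbitrarily close to $f$, and $\kappa',\kappa''\in\mathcal K$ arbitrarily close to $\kappa$, such that $\psi_{\kappa'},\psi_{\kappa''},\psi_2,\ldots,\psi_m$ are linearly independent and belong to $\mathcal N(f')$.

*Proof*: By lemma 6.3(b), we may suppose that $f$ is a polynomial in $w$. Then

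$$J(\kappa')=\big(A_f\psi_{\kappa'},\langle\zeta_1,\psi_{\kappa'}\rangle,\ldots,\langle\zeta_m,\psi_{\kappa'}\rangle\big)$$

is a continuous map from $\mathcal K$ into a finite-dimensional space. Every neighborhood of $\kappa$ in $\mathcal K$ contains simplices of arbitrarily high dimension. By the Borsuk-Ulam theorem, $J$ is not one-to-one on any such neighborhood. So there are $\kappa_i'\ne\kappa_i''$, both converging to $\kappa$, with $J(\kappa'_i)=J(\kappa''_i)$.

Apply lemma 6.3(a) with $f^i=f$, $\psi^i_1=\psi_{\kappa'_i}$, and $\psi^i_l=\psi_l$ for $l\ge2$. The nonzero function $\psi_{\kappa_i'}-\psi_{\kappa_i''}$ lies in $\mathcal N(f)$ and is orthogonal to each $\zeta_k$. It therefore lies in $\mathcal N(\tilde f^i)$. It is not in the span of the $\psi^i_l$, because $G^i$ is nonsingular. Q.E.D.

*Proof of Theorem 4(b)*: Suppose the assertion is false. Then $f_0$ has an open neighborhood $\mathcal O_0\subset\mathcal C$ of positive functions such that $\tilde g_n$ is consistent at every identified member of $\mathcal O_0$ whose solution is in $\mathcal G$.

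Let $g_0\in\mathcal G$ be a solution under $f_0$. Split $(g_0,0)$ into two points by lemma 6.6. By lemmas 6.5(a) and 6.3(a), we may move both slightly toward $(0,1)\in\mathcal K$, so that their spreads are positive. Call one of them $\kappa_1$, and denote its spread by $2\bar r$. By lemmas 6.5(c) and 6.3, we may replace the other by a point $\alpha_1$ of arbitrarily small positive spread, and find $f_1\in\mathcal O_0$ whose null space is spanned by $\psi_{\alpha_1}$ and $\psi_{\kappa_1}$.

We construct open sets $\mathcal O_k$, functions $f_k\in\mathcal O_{k-1}$, and points $\alpha_k=(c_k,r_k)$ and $\kappa_k$ of $\mathcal K$ such that

(6.8) $\quad\mathcal N(f_k)=\operatorname{span}(\psi_{\alpha_k},\psi_{\kappa_k}),\qquad0<r_k<2^{-k}\delta\bar r,$

(6.9) $\quad\|c_{k+1}-c_k\|\le2r_k,\qquad\|\kappa_{k+1}-\kappa_k\|<2^{-k}\bar r .$

The two functions in (6.8) will be linearly independent. Given $f_k$, $\alpha_k$, and $\kappa_k$, there are three steps.

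*Step 1.* Let $\Pi_k$ be the orthogonal projection onto $\mathcal N(f_k)$, and let $\{e_l\}$ be a fixed orthonormal basis of $L_2(\Omega)$. The range of the adjoint $A^*_{f_k}$ is dense in $\mathcal N(f_k)^\perp$. So there are $u_{kl}\in L_2[0,1]$ for which

(6.10) $\quad\|A_f^*u_{kl}-(I-\Pi_k)e_l\|<1/k\qquad(l\le k)$

holds at $f=f_k$. It then holds on an open set $\mathcal O_k'\subset\mathcal O_{k-1}$ that contains $f_k$.

*Step 2.* Keeping $\psi_{\alpha_k}$ in the null space, use lemma 6.6 to split $\kappa_k$ into points $\kappa_{k+1}$ and $\kappa''$, both within $2^{-k}\bar r$ of $\kappa_k$. Their spreads exceed $\bar r$. Use lemmas 6.5(b) and 6.3 to replace $\kappa''$ by a function $b_k\in\mathcal G$. This gives $f^*_k\in\mathcal O_k'$ such that

(6.11) $\quad\mathcal N(f_k^*)=\operatorname{span}(\psi_{\alpha_k},\psi_{\kappa_{k+1}},\psi_{b_k}),\qquad\|b_k-c_k\|>\bar r\varsigma .$

By lemma 6.5(d), $f_k^*$ is identified and its solution is $b_k$. The estimator is consistent there, so for some $n_k\ge k$,

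(6.12) $\quad P_f\big(\|\tilde g_{n_k}-b_k\|<1/k\big)>1-1/k$

holds at $f=f_k^*$. By continuity in total variation, (6.12) holds on an open set $\mathcal O_k$ that contains $f^*_k$. Take $\mathcal O_k$ to have diameter less than $1/k$ and closure contained in $\mathcal O'_k$.

*Step 3.* Apply lemma 6.3 to $f_k^*$ and the pair $\psi_{\alpha_k},\psi_{\kappa_{k+1}}$, replacing $\alpha_k$ as in lemma 6.5(c). This gives $\alpha_{k+1}$ and $f_{k+1}\in\mathcal O_k$ that satisfy (6.9) and the next instance of (6.8).

The functions $f_k$ converge to a function $f$ that belongs to every $\mathcal O_k$. By (6.8)-(6.9), $\alpha_k\to(g,0)$ for some $g\in\mathcal G$, and $\kappa_k\to\kappa$ for some $\kappa$ of spread at least $\bar r$. By lemma 6.5(a), $\psi_g$ and $\psi_\kappa$ are linearly independent members of $\mathcal N(f)$, and $\Pi_k$ converges to the projection $\Pi$ onto their span.

If $\psi\in\mathcal N(f)$, then (6.10) gives $|\langle(I-\Pi_k)\psi,e_l\rangle|\le\|\psi\|/k$ for $l\le k$. Hence $\psi=\Pi\psi$. By lemma 6.5(d), $f$ is identified and its solution is $g$.

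Finally, (6.11) gives $\liminf_k\|b_k-g\|\ge\bar r\varsigma$. By (6.12),

$$P_f\big(\|\tilde g_{n_k}-g\|>\bar r\varsigma/2\big)\to1 .$$

This contradicts consistency at $f\in\mathcal O_0$. Q.E.D.

### 6.4 Proof of Theorem 5

*Statement (i) implies (ii)-(iv).* The consistency argument here is the standard one for linear Tikhonov regularization. Under (i),

$$\rho[y-\varphi(x)]=\rho_0(y)+\rho_1(y)v(x),$$

where $\rho_0$ and $\rho_1$ are known and $v=\varphi$ or $v=e^{-c\varphi}$. The map $\varphi\mapsto v$ is bi-Lipschitz from $\mathcal B$ onto a convex, weakly compact set $\mathcal V$. Define

$$m_j=E[\rho_0(Y)W^j],\qquad k_j(x)=\iint\rho_1(y)w^jf(y,x,w)\,dy\,dw,$$

and $Q_f(v)=\sum_{j\ge0}2^{-j}|m_j+\langle k_j,v\rangle|$. For $f\in\mathcal F_2$, the $k_j$ are bounded and Lipschitz uniformly in $j$. The function $Q_f$ is weakly continuous on $\mathcal V$ and vanishes exactly at solutions.

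Estimate $m_j$ by a sample mean. Estimate $k_j$ by a histogram of the $X_i$ with weights $\rho_1(Y_i)W_i^j$ and $\lceil n^{1/2}\rceil$ equal bins. The mean integrated squared errors are $O(n^{-1/2})$ uniformly in $j$. So the resulting criterion satisfies $\sup_{\mathcal V}|\hat Q-Q_f|=O_p(n^{-1/4})$.

Let $\hat v$ minimize the strictly convex function $\hat Q(v)+n^{-1/8}\|v\|^2$ over $\mathcal V$. If $v_0$ is the unique solution, comparison with $v_0$ gives

$$Q_f(\hat v)=o_p(1),\qquad\|\hat v\|^2\le\|v_0\|^2+o_p(1).$$

A nonrandom sequence with these properties converges weakly to $v_0$, and hence strongly. Passing to almost surely convergent subsequences proves (ii).

For fixed $v$, $Q_f(v)$ is a Borel function of $f$. For $h\in L_2[0,1]$, put

$$S_f(h)=\sup_{N\in\mathbb N}\ \inf_{v\in\mathcal V}\,[NQ_f(v)+\langle v,h\rangle].$$

This is Borel in $f$, because the infimum may be taken over a countable dense set. By weak compactness, $S_f(h)$ is the minimum of $\langle v,h\rangle$ over the solutions, and is $+\infty$ if there are none. Let $\{h_l\}$ be an orthonormal basis. Then $f$ is identified if and only if $S_f(h_l)+S_f(-h_l)=0$ for all $l$. In that case, $v_0=\sum_lS_f(h_l)h_l$. This proves (iii) and (iv).

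*If (i) fails, so do (ii)-(iv).* Now let $p$ be the normal density with unit variance whose mean is chosen so that $\int\rho p=0$. Assumption 1 ensures that such a mean exists. For an infinitely differentiable $\eta$ with compact support, define

$$a(v)=-\int\rho(y-v)p(y)\,dy,\qquad b(v)=-\int\rho(y-v)\eta(y)\,dy .$$

Both functions are infinitely differentiable, $a(0)=0$, and $a'(v)=\int p(u+v)\,d\rho(u)>0$.

Put $\lambda=a''(0)/a'(0)$. Suppose $b''(0)=\lambda b'(0)$ for every $\eta$. Then $\rho''+\lambda\rho'=0$ in the sense of distributions, and monotonicity of $\rho$ gives (i). So $\eta\mapsto b''(0)-\lambda b'(0)$ is a nonzero linear functional, as is $\eta\mapsto b(0)$. Fix an $\eta$ at which neither vanishes. Then $H=b\circ a^{-1}$ satisfies

$$H(0)\ne0,\qquad H''(0)=[b''(0)-\lambda b'(0)]/a'(0)^2\ne0 .$$

Choose $\varepsilon$ in (2.2) so small that $[-\varepsilon,\varepsilon]\subset a([-1,1])$ and $H''$ has no zero in $[-\varepsilon,\varepsilon]$. Put $\varphi_\sigma=a^{-1}\circ g_\sigma\in\mathcal B$. Uniformly in $\sigma$, $\beta(\varphi_\sigma)=\beta(g_\sigma)/a'(0)+O(\varepsilon^2)$. By (2.3), we may therefore also arrange that $|\beta(\varphi_\sigma)|$ is bounded away from zero and that $\beta(\varphi_\sigma)>0$ exactly when $\sigma_1=1$.

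For $\varphi\in\mathcal B$, let $\vartheta_t=R_t(a\circ\varphi)$, where (6.5) is computed with $\gamma(v)=v$. Impose (6.1)-(6.4) on $(a\circ\varphi,\vartheta)$ with $\gamma(v)=v$. Also impose (6.1)-(6.2) on $(b\circ\varphi,\vartheta)$ with $\gamma=H$. After real and imaginary parts are separated, these equations can be numbered as

(6.13) $\quad\displaystyle\int_0^1\{L_k(x)\,a[\varphi(x)]+M_k(x)\,b[\varphi(x)]\}\,dx=0\qquad(k\in\mathcal E(D)).$

Here $L_k$ and $M_k$ are real and infinitely differentiable, and $\mathcal E(D)$ is defined as in Section 6.1. Put

$$f_D(y,x,w)=p(y)+\sum_{k\in\mathcal E(D)}c_k\,[L_k(x)p(y)+M_k(x)\eta(y)]\cos(k\pi w).$$

If the $c_k>0$ are small enough, then $D\mapsto f_D$ is a continuous map into $\mathcal F_2$. By orthogonality of the cosines, $\varphi$ solves (4.1) if and only if it satisfies (6.13) and $\int_0^1a(\varphi)=0$. Each $\varphi_\sigma$ with $\sigma\in\Sigma(D)$ does so, by lemma 6.1(a) and because $\int g_\sigma=0$.

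Conversely, let $\varphi$ be a solution, and let $N_j=\theta_t$. Lemma 6.1(c) with $\gamma(v)=v$ gives $(a\circ\varphi)_{[j]}=\vartheta_t\varepsilon_js$, where $\vartheta_t$ is real. With $\gamma=H$, it then gives

(6.14) $\quad H(\vartheta_tv)=(\vartheta_\emptyset-\vartheta_t)H(0)+\vartheta_tH(v)\qquad(|v|\le|\varepsilon_j|).$

Setting $v=0$ gives $\vartheta_\emptyset=1$. Differentiating twice at $0$ gives $\vartheta_t^2=\vartheta_t$. By (6.3), $\vartheta_t=\theta_t(\sigma)$ for some $\sigma\in\mathbb S$, and lemma 6.1(a)-(b) determines both $a\circ\varphi$ and $b\circ\varphi$.

If $N_j(\sigma)=\infty$, then on block $j$ these two functions equal $0$ and $\int_0^1H(\varepsilon_js)$. Thus $H(0)=\int_0^1H(\varepsilon_js)$, contrary to the strict form of Jensen's inequality. Therefore $\sigma\in\Sigma(D)$ and $\varphi=\varphi_\sigma$.

So the solutions are exactly $\{\varphi_\sigma:\sigma\in\Sigma(D)\}$. The arguments of Section 6.2 use only such a description, continuity of $D\mapsto f_D$, and the sign and lower bound of $\beta$. They show that (ii)-(iv) fail on the compact set $\{f_D\}$.

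It remains to verify the two injectivity statements. Both concern a pair $(z_1,z_2)$ that satisfies (6.13) in place of $(a\circ\varphi,b\circ\varphi)$. If $E[h(X)\mid W]=0$, this holds for $z_1=h$ and $z_2=(\int\eta)z_1$. If the derivative of the moment equation at $\varphi_\sigma$ annihilates $h$, it holds for $z_1=a'(\varphi_\sigma)h$ and $z_2=H'(g_\sigma)z_1$.

In either case, put $\vartheta_t=R_t(z_1)$. Lemma 6.1(c) gives

$$\vartheta_t\,v\,G(v)=(\vartheta_\emptyset-\vartheta_t)H(0)+\vartheta_tH(v)$$

near $v=0$, where $G(v)=\int\eta$ in the first case and $G(v)=H'[\theta_t(\sigma)v]$ in the second. Differentiating twice at $0$ gives $\vartheta_t[2G'(0)-H''(0)]=0$. Since $G'(0)$ is either $0$ or $H''(0)$, it follows that $\vartheta_t=0$ for every $t$. By lemma 6.1(b), $z_1=0$, and so $h=0$. Q.E.D.

---

¹ Theorem and assumption numbers for Horowitz and Lee (2007) refer to the May 2006 version, cemmap working paper CWP09/06.

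² If smoothness across the boundary of $[0,1]^2$ is required, replace $f$ by $f[y,\Lambda(x),\Lambda(w)]\Lambda'(x)\Lambda'(w)$. Here $\Lambda$ is a smooth bijection of $[0,1]$ with $\Lambda'>0$ in the interior and all derivatives zero at the endpoints. This only transforms $X$ and $W$. The solution becomes $g\circ\Lambda$, and a consistent estimator of it would yield one of $g$.

## REFERENCES

Bissantz, N., T. Hohage, and A. Munk (2004). Consistency and rates of convergence of nonlinear Tikhonov regularization with random noise. *Inverse Problems*, 20, 1773-1789.

Canay, I.A., A. Santos, and A.M. Shaikh (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81, 2535-2559.

Chen, X., V. Chernozhukov, S. Lee, and W.K. Newey (2014). Local identification of nonparametric and semiparametric models. *Econometrica*, 82, 785-809.

Chen, X. and D. Pouzo (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica*, 80, 277-321.

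Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica*, 73, 245-261.

Chernozhukov, V. and C. Hansen (2013). Quantile models with endogeneity. *Annual Review of Economics*, 5, 57-81.

Chernozhukov, V., G.W. Imbens, and W.K. Newey (2007). Instrumental variable estimation of nonseparable models. *Journal of Econometrics*, 139, 4-14.

Darolles, S., Y. Fan, J.-P. Florens, and E. Renault (2011). Nonparametric instrumental regression. *Econometrica*, 79, 1541-1565.

Dembo, A. and Y. Peres (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 106-117.

Dunker, F., J.-P. Florens, T. Hohage, J. Johannes, and E. Mammen (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *Journal of Econometrics*, 178, 444-455.

Foreman, M., D.J. Rudolph, and B. Weiss (2011). The conjugacy problem in ergodic theory. *Annals of Mathematics*, 173, 1529-1586.

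Gabrielsen, A. (1978). Consistency and identifiability. *Journal of Econometrics*, 8, 261-263.

Gagliardini, P. and O. Scaillet (2012). Nonparametric instrumental variable estimation of structural quantile effects. *Econometrica*, 80, 1533-1562.

Hall, P. and J.L. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics*, 33, 2904-2929.

Horowitz, J.L. and S. Lee (2007). Nonparametric instrumental variables estimation of a quantile regression model. *Econometrica*, 75, 1191-1208.

Kechris, A.S. (1995). *Classical Descriptive Set Theory*. New York: Springer.

Le Cam, L. and L. Schwartz (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31, 140-150.

Lewbel, A. (2019). The identification zoo: meanings of identification in econometrics. *Journal of Economic Literature*, 57, 835-903.

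Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

Maclaren, O.J. and R. Nicholson (2019). What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv:1904.02826.

Newey, W.K. and J.L. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71, 1565-1578.

Valadier, M. (1990). Young measures. In *Methods of Nonconvex Analysis*, A. Cellina, ed., Lecture Notes in Mathematics 1446, 152-188, Berlin: Springer.
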